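\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RPL}{\ensuremath{\mathsf{RPL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample Complexity of Pareto Optimality in Multi-Objective Reinforcement Learning: The Cost of Many Objectives Saturates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for multi-objective reinforcement learning (MORL) that scale well with the number $M$ of objectives concern Pareto stationarity or scalarized values. They leave open the possibility that some objective can be greatly improved at no cost to the others. This paper studies Pareto optimality itself: no objective should be improvable by more than $\epsilon$ unless another one decreases. The standard reduction to a weighted sum needs about $M^2/\epsilon^2$ samples per state-action pair. We show that this cost saturates. With $S$ states, $A$ actions, fixed discount factors and a generative model, $\widetilde O(SA\min\{M^2,\epsilon^{-4}\}/\epsilon^2)$ samples suffice, so the dependence on $M$ is eventually polylogarithmic. We also prove two kinds of lower bounds. (a) The rate is optimal up to logarithms when the allowed mixed actions at each state form a known convex set. Without such constraints, we prove it optimal for $M\le 1/\epsilon$. (b) Learners that return deterministic policies pay the full factor $M^2$, even at constant accuracy. The main step is a geometric theorem: the set of attainable values contains a point from which no objective can gain more than $\epsilon$ unless another loses $\widetilde\Omega(\epsilon^3)$.
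\end{abstract}

\section{Introduction}

{\bf 1) Background and Motivation:}
In MORL, one policy $\pi$ is judged by a vector $\J(\pi)=(J^1(\pi),\dots,J^M(\pi))$ of long-term returns. The number $M$ can be very large, as in a recommender system with one objective for each group of users. The basic requirement on a solution is Pareto optimality, and it is natural to ask how much data this requirement costs as $M$ grows.

\citet{zhou2024} gave an actor-critic method for MORL and stated a sample complexity that does not depend on $M$. Their guarantee is Pareto \emph{stationarity}, which they adopt as a tractable necessary condition for Pareto optimality. The two notions are far apart: a stationary point of $J^1$ alone is Pareto stationary, however it treats the other objectives. Weak Pareto optimality has the same defect.

To obtain Pareto optimality, one can maximize $\frac1M\sum_iJ^i$. A gain of $\epsilon$ in one objective moves this average by only $\epsilon/M$, so this approach needs $M^2$ times as many samples as single-objective learning. This leads to the question of this paper:
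\begin{center}
\emph{Can a Pareto-optimal policy be learned without polynomial dependence on $M$, and at what rate?}
\end{center}

{\bf 2) Technical Challenges:}
There are two obstacles.
\begin{itemize}
\item[a)] \emph{Small errors can be pooled.} Suppose that a learned policy wastes a small amount $\eta$ on every objective. Another policy may recover this waste and convert it into a gain of order $M\eta$ on one objective. Optimizing a better weighted sum does not solve this problem (Section~\ref{sec:robust}). The learner must find a place on the Pareto front where no such conversion is possible, and it is not clear that one exists.
\item[b)] \emph{Every objective must be protected at once.} A scalarization can give substantial weight to only a few objectives. Sampling these at random protects a typical objective. Pareto optimality allows no exception, and the exceptional objectives may depend on the sample.
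\end{itemize}

{\bf 3) Main Contributions:}
We normalize returns to $[0,1]$ and suppress the effective horizon in this summary.
\begin{itemize}
\item We prove that every convex set contained in the hull of $n$ points of $[0,1]^M$ has a point at which a gain above $\epsilon$ in any coordinate forces a loss above $\epsilon/L$ in another, where
\[
L=O\big(\min\{M,\ \epsilon^{-2}\log n\,\log^4M\}\big).
\]
This bound is sharp up to logarithms (Theorem~\ref{thm:geo}).
\item We use it to learn an $\epsilon$-Pareto-optimal policy from $\widetilde O(SA\min\{M^2,\epsilon^{-4}\}/\epsilon^2)$ samples, with a separate discount factor for each objective. For an extra factor $\zeta^{-2}$, the policy also meets any attainable target vector up to $\zeta$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first guarantee of Pareto optimality in this sense whose cost is near-linear in $SA$ and polylogarithmic in $M$.
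\item We prove a matching lower bound in $S,A,M,\epsilon$ and $\zeta$ for models with convex constraints on mixed actions. The rate with many objectives is therefore $\epsilon^{-6}$. For unconstrained models, the lower bound matches up to $M=1/\epsilon$. We also show that saturation requires randomized policies (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

Our results connect two areas.

\textbf{1) Bounded Trade-offs in Multi-objective Optimization:}
Pareto points with bounded trade-offs are classical. They appear as properly efficient points \citep{geoffrion1968}, super efficient points \citep{borwein1993} and strictly efficient points \citep{bednarczuk2007}. Density results for such points go back to \citet{abb1953}. Approximate notions of efficiency are compared by \citet{white1986}, and \citet{kesarwani2019} give optimality conditions for approximate solutions with a prescribed trade-off bound. Our robust points are a quantitative form of strictly efficient points. The question we add is how small the trade-off bound can be made as the dimension grows. The use of random weights to single out a stable optimizer is in the spirit of the isolation lemma \citep{mvv1987} and of following the perturbed leader \citep{kalai2005}.

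\textbf{2) Sample Complexity of MORL:}
\citet{zhou2024} and \citet{hairi2025} analyze actor-critic methods for Pareto stationarity. \citet{qiu2024} learn Tchebycheff scalarizations, and show that the commonly used Pareto suboptimality gap vanishes exactly on the \emph{weakly} Pareto-optimal policies. \citet{wu2021} learn all weighted sums at a cost that is linear in $\min\{M,S\}$. \citet{chen2026} learn one policy for each of $M$ rewards at a cost logarithmic in $M$.

The closest result is that of \citet{wang2026}. With a generative model, all weighted sums can be optimized simultaneously for $\log M$ times the single-objective cost of \citet{azar2013}, up to other logarithms. Our estimation step uses the same covers and chaining idea. We prove a cruder version, which allows different discount factors and constrained actions. Accuracy for weighted sums does not by itself address challenge a): it certifies $\epsilon$-Pareto optimality only at accuracy $\epsilon/M$.

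\section{A Robust-Point Framework for MORL}

Section~\ref{sec:model} states the problem, Section~\ref{sec:robust} introduces robust points, and Section~\ref{sec:alg} describes the algorithm. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $[M]=\{1,\dots,M\}$ and $\Delta_M$ for the probability simplex.

\subsection{Preliminaries of MORL}\label{sec:model}

{\bf 1) System Model:}
\begin{definition}[MOMDP]
A multi-objective Markov decision process has $S$ states, $A$ actions, an initial state $s_0$ and a transition kernel $P$. Each of its $M\ge2$ objectives has a reward $r^i(s,a)\in[0,1]$ and a discount factor $\gamma_i\in(0,1)$. Each state $s$ has a nonempty compact convex set $\mathcal C_s\subseteq\Delta_A$ of allowed mixed actions. The MOMDP is \emph{unconstrained} if $\mathcal C_s=\Delta_A$ for all $s$.
\end{definition}
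The sets $\mathcal C_s$ can express exposure quotas or closeness to a behavior policy. A \emph{policy} may be randomized and history-dependent, provided that its action distribution after any history ending in $s$ lies in $\mathcal C_s$. By convexity, a mixture of policies is a policy. The normalized returns and the effective horizon are
\[
J^i(\pi)=(1-\gamma_i)\,\E_\pi\sum_{t\ge0}\gamma_i^t\,r^i(s_t,a_t)\in[0,1],
\qquad H=\frac1{1-\max_i\gamma_i}.
\]

{\bf 2) Problem Statement:}
The learner knows everything except $P$. It may adaptively query pairs $(s,a)$, and each query returns an independent sample from $P(\cdot|s,a)$. It is also given a target $z\in[0,1]^M$ with the promise that $\J(\pi)\ge z$ for some policy. For instance, $z$ may be the value of a policy already in use. The learner returns one policy.

{\bf 3) Performance Metric:}
\begin{definition}[$\epsilon$-Pareto Optimality]
A policy $\pi$ is \emph{$\epsilon$-Pareto optimal} if every policy $\pi'$ with $\J(\pi')\ge\J(\pi)$ satisfies $\J(\pi')\le\J(\pi)+\epsilon$. For $\epsilon,\zeta\in(0,1]$, it is an \emph{$(\epsilon,\zeta)$-solution} if in addition $\J(\pi)\ge z-\zeta$.
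\end{definition}
For $\epsilon=0$, the first condition is exactly Pareto optimality. For $\zeta=1$, the target plays no role.

\subsection{Robust Points of a Value Set}\label{sec:robust}

\begin{definition}[Robust Point]
A point $p$ of a set $X\subseteq\R^M$ is \emph{$(\epsilon,\eta)$-robust} if every $q\in X$ with $q\ge p-\eta$ satisfies $q\le p+\epsilon$.
\end{definition}
The margin $\eta$ is the amount of estimation error that the point can absorb.

The following example shows why weighted sums do not certify a good margin. Take one state, actions $(k,b)\in[M]\times\{0,1\}$, and rewards
\[
r^i(k,b)=\frac{((i-k)\bmod M)+b}{2M}.
\]
For \emph{every} $\lambda\in\Delta_M$, some action $(k,0)$ is within $1/(2M)$ of maximizing $\ip\lambda r$. Yet $(k+1,1)$, with $k+1$ read cyclically, gains $1/2$ on objective $k$ and loses nothing elsewhere.

\subsection{The Proposed \RPL{} Algorithmic Framework}\label{sec:alg}

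Robust-point learning (\RPL, Algorithm~\ref{alg}) works with the first $K$ time steps and the reward vectors $\rho_t$ defined by $\rho^i_t(s,a)=(1-\gamma_i)\gamma_i^t\,r^i(s,a)$. It has three steps.

\textbf{1) The Estimation Step:} For each $t<K$, we form an empirical kernel $\hat P_t$ from $N$ fresh samples per state-action pair. Let $\hat X$ be the set of vectors $\E\sum_{t<K}\rho_t(s_t,a_t)$ that policies attain under these kernels. For $\lambda\in\Delta_M$, set $\hat V^\lambda_K=0$ and
\begin{equation}\label{eq:dp}
\hat V^\lambda_t(s)=\max_{u\in\mathcal C_s}\sum_a u_a\Big[\ip\lambda{\rho_t(s,a)}+\hat P_t\hat V^\lambda_{t+1}(s,a)\Big].
\end{equation}
The policy $\hat\pi^\lambda$ plays a maximizer at each time $t<K$ and continues arbitrarily.

\textbf{2) The Selection Step:} We choose a robust point $p$ of $\hat X$ that nearly meets the target. This uses no samples.

\textbf{3) The Realization Step:} A policy that attains $p$ in the empirical model need not attain it in the true one. We therefore build a mixture of the policies $\hat\pi^\lambda$ by multiplicative weights, as in \citet{syed2007}, using one true trajectory per round.

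\begin{algorithm}[t]
\caption{The \RPL{} algorithmic framework.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z,\epsilon,\zeta$, internal accuracy $\alpha$, horizon $K$, batch size $N$, number of rounds $R$
\STATE \textbf{Estimation:} form $\hat P_0,\dots,\hat P_{K-1}$ and $\hat X$.
\STATE \textbf{Selection:} choose an $(\epsilon/2,4\alpha)$-robust point $p$ of $\hat X$ with $p\ge z-\zeta/2-2\alpha$ (any point of $\hat X$ if there is none).
\STATE \textbf{Realization:}
\FOR{$k=1,\dots,R$}
\STATE Let $\lambda_k\in\Delta_M$ have $\lambda_k^i\propto\exp\big(-\sqrt{2\ln M/R}\,\sum_{l<k}(G^i_l-p_i)\big)$, and let $\pi_k=\hat\pi^{\lambda_k}$.
\STATE Simulate $\pi_k$ from $s_0$ for $K$ steps and record $G_k=\sum_{t<K}\rho_t(s_t,a_t)$.
\ENDFOR
\ENSURE the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_R$
\end{algorithmic}
\end{algorithm}

\section{Pareto Optimality and Sample Complexity Analysis for \RPL}

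Section~\ref{sec:geo} shows that the selection step can be carried out with a large margin. Section~\ref{sec:upper} derives the sample complexity of \RPL, and Section~\ref{sec:lower} gives lower bounds. All proofs are in the Appendix.

\subsection{Theoretical Results for the Selection Step}\label{sec:geo}

For an integer $n\ge2$, $B\ge1$ and $\epsilon\in(0,1]$, define
\begin{equation}\label{eq:L}
\ell=3+\ln(6M),\qquad L(\epsilon)=\min\Big\{M,\ \frac{2^{27}B^2\ell^4\ln n}{\epsilon^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:geo}
Let $X\subseteq[0,1]^M$ be nonempty, compact and convex, and suppose that it is contained in the convex hull of $n$ points of $[0,B]^M$. Then:
\begin{itemize}
\item[(a)] $X$ has an $\big(\epsilon,\ \epsilon/L(\epsilon)\big)$-robust point.
\item[(b)] For every $x^0\in X$ and $\zeta\in(0,1]$, $X$ has an $\big(\epsilon,\ \epsilon\zeta/(16L(\epsilon))\big)$-robust point $p\ge x^0-\zeta$.
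\end{itemize}
\end{theorem}

The robust point maximizes a random concave welfare function. Given a distribution $\nu$ on the objectives, we take a point $b$ that nearly maximizes $\ip\nu x$. We forbid any objective to fall much below $b$, and let its utility saturate slightly above $b$. The utilities are added with independent Gamma weights whose mean is $\theta\nu$, where $\theta=\widetilde O(\epsilon^{-2})$. Call an objective \emph{exposed} if it can be raised by about $\epsilon$ at a small cost in welfare. The proof rests on three facts.
\begin{itemize}
\item The exposure of each objective is concentrated over the draw of the weights, with fluctuations independent of $\theta$ and $M$. This comes from matching the curvature of the utility to the Poincar\'e inequality of the Gamma law.
\item The objectives in the support of $\nu$ cannot all be exposed. Otherwise the maximizer would raise a constant fraction of the sampled objectives. By uniform convergence it would then raise $\ip\nu x$, contrary to the choice of $b$.
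\item The second fact holds for every $\nu$, so a fixed-point argument gives one $\nu$ for which no objective at all is exposed.
\end{itemize}

\begin{remark}
Theorem~\ref{thm:geo}(a) is sharp up to logarithms. Let $Z_m=\{\sigma-\bar\sigma\one:\sigma\in[0,1]^m\}$, where $\bar\sigma$ is the mean of the coordinates of $\sigma$. Appendix~\ref{app:lower} shows that $\frac12\one+\frac1{2\sqrt m}Z_m$ lies in the hull of $2m$ points of $[0,1]^m$, and has no $(\epsilon,14\epsilon/m)$-robust point, whenever $m\in[2,(28\epsilon)^{-2}]$ is a power of two. Some hypothesis like the bound on $n$ is necessary: the same argument shows that $\frac12(\one+Z_M)$ requires $L=\Omega(M)$ at constant $\epsilon$.
\end{remark}

\subsection{Theoretical Results for the \RPL{} Framework}\label{sec:upper}

From now on, a tilde hides polylogarithmic factors in $S,A,H,M,1/\epsilon,1/\zeta$ and $1/\delta$.

\begin{theorem}\label{thm:upper}
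Let $\epsilon,\zeta\in(0,1]$ and $\delta\in(0,1)$, and choose the parameters as in Appendix~\ref{app:upper}. For every MOMDP and every attainable target, Algorithm~\ref{alg} returns an $(\epsilon,\zeta)$-solution with probability at least $1-\delta$. It uses
\[
\widetilde O\left(\frac{SAH^3\,\min\{M^2,\epsilon^{-4}\}}{\epsilon^2\zeta^2}\right)\quad\text{samples.}
\]
\end{theorem}

\begin{remark}
With $\zeta=1$, an $\epsilon$-Pareto-optimal policy costs $\widetilde O(SAH^3\epsilon^{-6})$ samples for every $M$. Taking $z$ to be a point of the Pareto front shows that the guarantee is available along the entire front. Taking $z$ to be the value of an existing policy gives an $\epsilon$-Pareto-optimal replacement that loses at most $\zeta$ on any objective.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $S\ge20$, $A\ge4$, $M\ge3$, $\epsilon\in(0,10^{-5}]$ and $\zeta\in(0,1]$, and let all discount factors equal $\gamma\in[1/2,1)$. Suppose that a learner makes at most $Q$ queries and, on every instance of a class, returns an $(\epsilon,\zeta)$-solution with probability at least $5/6$. Then $Q=\Omega\big(SA\,m^2/(\epsilon^2\zeta^2)\big)$, where
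\begin{itemize}
\item[(a)] $m=\min\{M,A,\epsilon^{-2}\}$ for the class of all MOMDPs;
\item[(b)] $m=\min\{M,S,\epsilon^{-1}\}$ for unconstrained MOMDPs;
\item[(c)] $m=\min\{M,S,A\}$ for unconstrained MOMDPs, if the returned policy is deterministic.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the minimax rate.

\begin{corollary}
Fix $\gamma$. In the parameter range of Theorem~\ref{thm:lower}, and for $A\ge\min\{M,\epsilon^{-2}\}$, the minimax sample complexity of finding an $(\epsilon,\zeta)$-solution is
\[
\widetilde\Theta\left(\frac{SA\,\min\{M^2,\epsilon^{-4}\}}{\epsilon^2\zeta^2}\right).
\]
The same rate holds for unconstrained MOMDPs when $M\le\min\{S,1/\epsilon\}$.
\end{corollary}

\begin{remark}
By Theorem~\ref{thm:lower}(b), the $M$-independent $\epsilon^{-2}$ rate that \citet{zhou2024} state for stationarity has no analogue for Pareto optimality. The polynomial dependence on $M$ can be removed only at the price of a larger power of $1/\epsilon$. By (c), removing it also requires randomization. For constant $\epsilon$ and $S,A\ge M$, a deterministic policy costs $\Omega(SAM^2)$ samples, while a randomized one costs $\widetilde O(SA)$.
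\end{remark}

\section{Conclusion and Future Work}

The statistical cost of Pareto optimality grows quadratically with the number of objectives and then stops growing, up to logarithms. The reason is that value sets always contain points with nearly dimension-free trade-offs.

Several questions remain open. For unconstrained MOMDPs with many objectives, our bounds place the exponent of $1/\epsilon$ between $4$ and $6$. The selection step relies on a fixed-point theorem, and we do not know a polynomial-time implementation. We have not optimized the dependence on $H$, and we have not treated online exploration or average rewards.

\begin{thebibliography}{99}\small

\bibitem[Aida and Stroock(1994)]{aida1994}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Mathematical Research Letters}, 1, 1994.

\bibitem[Arrow et~al.(1953)]{abb1953}
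K.~J. Arrow, E.~W. Barankin, and D.~Blackwell. Admissible points of convex sets. In \emph{Contributions to the Theory of Games II}, 1953.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Azar et~al.(2013)]{azar2013}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem[Bednarczuk(2007)]{bednarczuk2007}
E.~M. Bednarczuk. Stability analysis for parametric vector optimization problems. \emph{Dissertationes Mathematicae}, 442, 2007.

\bibitem[Borwein and Zhuang(1993)]{borwein1993}
J.~M. Borwein and D.~Zhuang. Super efficiency in vector optimization. \emph{Transactions of the American Mathematical Society}, 338, 1993.

\bibitem[Cacoullos(1982)]{cacoullos1982}
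T.~Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Annals of Probability}, 10, 1982.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chen and Zhang(2026)]{chen2026}
Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

\bibitem[Geoffrion(1968)]{geoffrion1968}
A.~M. Geoffrion. Proper efficiency and the theory of vector maximization. \emph{Journal of Mathematical Analysis and Applications}, 22, 1968.

\bibitem[Hairi et~al.(2025)]{hairi2025}
F.~Hairi et~al. Enabling Pareto-stationarity exploration in multi-objective reinforcement learning: A multi-objective weighted-Chebyshev actor-critic approach. arXiv:2507.21397, 2025.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

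\bibitem[Kesarwani et~al.(2019)]{kesarwani2019}
P.~Kesarwani, P.~K. Shukla, J.~Dutta, and K.~Deb. Approximations for Pareto and proper Pareto solutions and their KKT conditions. arXiv:1909.00714, 2019.

\bibitem[Knaster et~al.(1929)]{kkm1929}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae}, 14, 1929.

\bibitem[Mulmuley et~al.(1987)]{mvv1987}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

\bibitem[Qiu et~al.(2024)]{qiu2024}
S.~Qiu, D.~Zhang, R.~Yang, B.~Lyu, and T.~Zhang. Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning. arXiv:2407.17466, 2024.

\bibitem[Syed and Schapire(2007)]{syed2007}
U.~Syed and R.~E. Schapire. A game-theoretic approach to apprenticeship learning. In \emph{NeurIPS}, 2007.

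\bibitem[Wang(2026)]{wang2026}
Y.~Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

\bibitem[White(1986)]{white1986}
D.~J. White. Epsilon efficiency. \emph{Journal of Optimization Theory and Applications}, 49, 1986.

\bibitem[Wu et~al.(2021)]{wu2021}
J.~Wu, V.~Braverman, and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem[Zhou et~al.(2024)]{zhou2024}
T.~Zhou, F.~Hairi, H.~Yang, J.~Liu, T.~Tong, F.~Yang, M.~Momma, and Y.~Gao. Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning. In \emph{ICML}, 2024.

\end{thebibliography}

\appendix
\section*{Appendix}

We write $e_j$ for the $j$-th basis vector. For $a>0$, $\mathrm{Gamma}(a)$ has density proportional to $u^{a-1}e^{-u}$ on $(0,\infty)$, and $\mathrm{Gamma}(0)$ is the point mass at $0$.

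\section{Supporting Lemmas}

\begin{lemma}[\citealp{kkm1929}]\label{lem:kkm}
Let $C_1,\dots,C_M$ be closed subsets of $\Delta_M$. If every $\nu\in\Delta_M$ belongs to $C_j$ for some $j$ with $\nu_j>0$, then $\bigcap_jC_j\ne\emptyset$.
\end{lemma}

The next lemma combines the Poincar\'e inequality for the Gamma law \citep[cf.][]{cacoullos1982} with the iteration of \citet{aida1994}. We include the proof because we use arbitrarily small shape parameters.

\begin{lemma}\label{lem:gamma}
Let $w_1,\dots,w_d$ be independent Gamma variables with positive shape parameters. Let $F$ be bounded and continuously differentiable on $(0,\infty)^d$, with $\sum_iw_i(\partial_iF(w))^2\le1$ everywhere. Then $\operatorname{Var}F\le1$, and $\Pr(F>\E F+t)\le2e^{-t}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\xi,\xi'$ be independent $\mathrm{Gamma}(a)$ variables with density $\varphi$. Since $(u\varphi(u))'=(a-u)\varphi(u)$,
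\[
\E\big[(\xi-\xi')1\{\xi'\le u<\xi\}\big]=\E\big[(\xi-a)1\{\xi>u\}\big]=u\varphi(u).
\]
For a bounded $C^1$ function $f$, the Cauchy--Schwarz inequality now gives
\[
\operatorname{Var}f(\xi)=\E\big[(f(\xi)-f(\xi'))^2\,1\{\xi'<\xi\}\big]
\le\E\Big[(\xi-\xi')1\{\xi'<\xi\}\int_{\xi'}^{\xi}f'(u)^2du\Big]=\E\big[\xi f'(\xi)^2\big].
\]
By tensorization of the variance, $\operatorname{Var}f(w)\le\E\sum_iw_i(\partial_if)^2$ in $d$ variables. Hence $\operatorname{Var}F\le1$.

Let $g(\tau)=\E e^{\tau(F-\E F)}$. Applying the inequality to $e^{\tau(F-\E F)/2}$ gives $(1-\tau^2/4)\,g(\tau)\le g(\tau/2)^2$. Iterating from $\tau=1$ and using $2^k\ln g(2^{-k})\to0$, we get
\[
\ln g(1)\le-\sum_{k\ge0}2^k\ln(1-4^{-k-1})\le\frac43\sum_{k\ge0}2^k4^{-k-1}=\frac23<\ln2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\nu\in\Delta_M$, $n\ge2$ and $\theta\ge4\ln n$, and let $w_i\sim\mathrm{Gamma}(\theta\nu_i)$ be independent. For any $v^1,\dots,v^n\in[0,B]^M$,
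\[
\E\max_k\ip{w-\theta\nu}{v^k}\le2B\sqrt{\theta\ln n}.
\]
\end{lemma}
\begin{proof}
For $0<\tau\le1/(2B)$,
\[
\ln\E e^{\tau\ip{w-\theta\nu}{v^k}}=\sum_i\theta\nu_i\big[-\ln(1-\tau v^k_i)-\tau v^k_i\big]\le\theta\tau^2B^2 .
\]
The expected maximum is thus at most $(\ln n)/\tau+\theta\tau B^2$. Take $\tau=\sqrt{(\ln n)/\theta}\,/B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:geo}}

Suppose first that $p$ maximizes $\sum_ix_i$ over $X$. If $q\in X$ and $q\ge p-\epsilon/M$, then $q_j-p_j\le\sum_{i\ne j}(p_i-q_i)\le\epsilon$ for every $j$. For part (a), it therefore remains to treat the second term in \eqref{eq:L}. Set
\[
c=\frac1{64},\qquad\beta=\frac{\epsilon}{16\ell^2},\qquad\theta=\frac{2^{12}B^2\ln n}{\beta^2},\qquad\psi(t)=1-e^{-t}.
\]
That second term equals $128\,\theta$.

For $\nu\in\Delta_M$, let $b=b(\nu)$ be the unique maximizer over $X$ of $\ip\nu x-\frac{c\beta}M\|x\|_2^2$. By uniqueness and compactness, $b$ is continuous in $\nu$. Since $0\le\|x\|_2^2\le M$ on $X$,
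\begin{equation}\label{eq:center}
\ip\nu{x-b}\le c\beta\qquad\text{for all }x\in X.
\end{equation}
We change coordinates by setting
\[
y(x)=\frac{x-b}\beta+c\one,\qquad Y_\nu=\{y(x):x\in X,\ y(x)\ge0\}.
\]
The set $Y_\nu$ is compact and convex, and contains $y(b)=c\one$. For $w\in[0,\infty)^M$ and $j\in[M]$, define
\[
W_w(y)=\sum_iw_i\psi(y_i),\qquad
\Phi(w)=\max_{y\in Y_\nu}W_w(y),\qquad
\Phi_j(w)=\max_{y\in Y_\nu}\Big\{W_w(y)+\frac{y_j}4\Big\}.
\]
The \emph{exposure} of objective $j$ is $D_j=\Phi_j-\Phi\in[0,1/\beta]$. We put $F_j=\sqrt{1+D_j}$.

Let $w$ have independent coordinates $w_i\sim\mathrm{Gamma}(\theta\nu_i)$. In the next three subsections, $\nu$ is fixed and $I$ is its support. Almost surely $w_i>0$ on $I$ and $w_i=0$ off $I$, so we regard the functions above as defined on $(0,\infty)^I$.

\subsection{Concentration of the Exposure}

Fix any $j\in[M]$, not necessarily in $I$. Let $y$ attain $\Phi(w)$ and let $y'$ attain $\Phi_j(w)$. Since $\psi$ is strictly concave, the coordinates of $y$ and $y'$ in $I$ are uniquely determined. By Danskin's theorem, the convex functions $\Phi$ and $\Phi_j$ are differentiable, and hence $C^1$, with
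\[
\partial_i\Phi(w)=\psi(y_i),\qquad\partial_i\Phi_j(w)=\psi(y'_i)\qquad(i\in I).
\]
For $t,t'\ge0$,
\[
\psi\Big(\frac{t+t'}2\Big)-\frac{\psi(t)+\psi(t')}2=\frac12\big(e^{-t/2}-e^{-t'/2}\big)^2\ge\frac18\big(\psi(t)-\psi(t')\big)^2 .
\]
Evaluate the objective of $\Phi_j$ at $(y+y')/2\in Y_\nu$. Since $y_j\ge0$, this gives
\[
\Phi_j\ge\frac{\Phi+\Phi_j}2+\frac18\sum_{i\in I}w_i\big(\psi(y'_i)-\psi(y_i)\big)^2 .
\]
That is, $\sum_{i\in I}w_i(\partial_iD_j)^2\le4D_j$. Consequently $\sum_{i\in I}w_i(\partial_iF_j)^2\le1$, and Lemma~\ref{lem:gamma} yields
\begin{equation}\label{eq:conc}
\operatorname{Var}F_j\le1,\qquad\Pr(F_j>\E F_j+t)\le2e^{-t}\qquad\text{for all }j\in[M],\ t\ge0 .
\end{equation}

\subsection{An Upper Bound on the Welfare}

Since $\psi(t)\le t$, inequality \eqref{eq:center} gives
\[
\Phi(w)\le c\|w\|_1+\frac1\beta\max_{x\in X}\ip w{x-b}
\le c\|w\|_1+c\theta+\frac1\beta\max_{x\in X}\ip{w-\theta\nu}{x-b}.
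\]
We have $\E\|w\|_1=\theta$ and $\E\ip{w-\theta\nu}b=0$. Applying Lemma~\ref{lem:max} to the $n$ points whose hull contains $X$, we obtain
\begin{equation}\label{eq:welfare}
\E\Phi\le2c\theta+\frac{2B\sqrt{\theta\ln n}}\beta=\frac\theta{32}+\frac\theta{32}=\frac\theta{16}.
\end{equation}

\subsection{Some Objective in the Support Has Small Exposure}\label{app:some}

Let $j\in I$ and suppose that $D_j(w)>1/4$. With $y$ and $y'$ as above,
\[
W_w(y')+y'_j/4=\Phi(w)+D_j(w)\qquad\text{and}\qquad W_w(y')\le\Phi(w).
\]
Hence $y'_j>1$ and $W_w(y')\ge\Phi(w)-y'_j/4$. The point $y''=(1-1/y'_j)\,y+y'/y'_j$ lies in $Y_\nu$. It satisfies $y''_j\ge1$ and, by concavity, $W_w(y'')\ge\Phi(w)-1/4$. Therefore
\[
\Phi(w+\xi e_j)\ge\Phi(w)-\tfrac14+\xi\,\psi(1)\qquad\text{for all }\xi>0 .
\]
As $\Phi$ is convex, for $\xi\ge1$ we get
\begin{equation}\label{eq:marginal}
\partial_j\Phi(w+\xi e_j)\ge\frac{\Phi(w+\xi e_j)-\Phi(w)}\xi\ge\frac34-\frac1e .
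\end{equation}

Now let $\xi\sim\mathrm{Gamma}(1)$ be independent of $w$. Multiplying the $\mathrm{Gamma}(a)$ density by $u$ gives $a$ times the $\mathrm{Gamma}(a+1)$ density. Thus $\E[w_jf(w)]=\theta\nu_j\,\E f(w+\xi e_j)$ for bounded measurable $f$. We also have $\Phi=\sum_{j\in I}w_j\partial_j\Phi$ and $0\le\partial_j\Phi\le1$. Together with \eqref{eq:marginal} and $\Pr(\xi\ge1)=1/e$, this gives
\[
\E\Phi=\theta\sum_{j\in I}\nu_j\,\E\,\partial_j\Phi(w+\xi e_j)
\ge\frac\theta e\Big(\frac34-\frac1e\Big)\sum_{j\in I}\nu_j\Pr\big(D_j>\tfrac14\big)
\ge\frac\theta8\sum_{j\in I}\nu_j\Pr\big(D_j>\tfrac14\big).
\]
By \eqref{eq:welfare}, some $j\in I$ has $\Pr(D_j>1/4)\le1/2$, that is, $\Pr(F_j\le\sqrt5/2)\ge1/2$. If $\E F_j$ exceeded $3$, we would have $\operatorname{Var}F_j\ge\frac12(3-\sqrt5/2)^2>1$, contradicting \eqref{eq:conc}. Hence $\E F_j\le3$ for some $j\in I$.

\subsection{Choice of the Distribution}

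We claim that $g_j(\nu):=\E F_j$ is continuous on $\Delta_M$. Let $b,b'\in X$ satisfy $\|b-b'\|_\infty\le d$, and put $t=d/(c\beta+d)$. If $x\in X$ and $x\ge b-c\beta$, then $x'=(1-t)x+tb'$ lies in $X$, and it satisfies $x'\ge b'-c\beta$ and $\|x'-x\|_\infty\le t$. It follows that $Y_\nu$ is continuous in $\nu$ in the Hausdorff metric. So $F_j$ is bounded and jointly continuous in $(\nu,w)\in\Delta_M\times[0,\infty)^M$. The law of $w$ has Laplace transform $\prod_i(1+u_i)^{-\theta\nu_i}$, and is therefore weakly continuous in $\nu$. This proves the claim.

The sets $C_j=\{\nu:g_j(\nu)\le3\}$ are thus closed. By Appendix~\ref{app:some}, they satisfy the hypothesis of Lemma~\ref{lem:kkm}. We fix a distribution $\nu$ such that
\[
\E F_j\le3\qquad\text{for every }j\in[M].
\]

\subsection{Final Result for Part (a)}

By \eqref{eq:conc}, $\Pr(F_j>\ell)\le1/(3M)$ for each $j$. By \eqref{eq:welfare}, $\Pr(\Phi>\theta/8)\le1/2$. We can therefore fix $w$ with
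\[
\Phi(w)\le\theta/8\qquad\text{and}\qquad D_j(w)\le\ell^2\quad\text{for all }j\in[M].
\]
Let $p\in X$ be such that $y(p)$ attains $\Phi(w)$. Put $t=8\ell^2/\theta\le1/2$ and $\eta=tc\beta=\epsilon/(128\,\theta)$.

Suppose that $q\in X$ and $q\ge p-\eta$, so that $y(q)\ge y(p)-tc$. Then
\[
\tilde y:=y\big((1-t)q+tb\big)=(1-t)\,y(q)+tc\one\ \ge\ (1-t)\,y(p)\ \ge\ 0,
\]
and so $\tilde y\in Y_\nu$. Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $W_w(\tilde y)\ge(1-t)\Phi(w)$. For every $j$, it follows that
\[
\tilde y_j/4\le\Phi_j(w)-W_w(\tilde y)\le D_j(w)+t\,\Phi(w)\le2\ell^2 .
\]
Thus $y_j(q)\le\tilde y_j/(1-t)\le16\ell^2$. As $y_j(p)\ge0$, we conclude that $q_j-p_j\le16\beta\ell^2=\epsilon$. So $p$ is $(\epsilon,\eta)$-robust.

\subsection{Final Result for Part (b)}

Let $t=\epsilon/(16L(\epsilon))$ and $X'=\{x\in X:x\ge x^0-\zeta\}$. Since $L(\epsilon/2)\le4L(\epsilon)$, part (a) gives an $(\epsilon/2,2t)$-robust point $p$ of $X'$.

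Let $q\in X$ satisfy $q\ge p-t\zeta$, and put $q'=(1-t)q+tx^0$. Then $q'\ge x^0-(1-t)(1+t)\zeta$, so $q'\in X'$. Also $\|q'-q\|_\infty\le t$, so $q'\ge p-2t$. Hence $q\le q'+t\le p+\epsilon/2+t\le p+\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Set
\[
K=\Big\lceil H\ln\frac{1024M}{\epsilon\zeta}\Big\rceil,\qquad n=SAK,\qquad B=\sum_{t=1}^K\frac1t,\qquad\alpha=\frac{\epsilon\zeta}{1024\,L(\epsilon)},
\]
where $L$ is given by \eqref{eq:L}. Next, set
\begin{gather*}
k_*=\Big\lceil\log_2\frac{4BK}\alpha\Big\rceil,\qquad
\iota=2\lceil\ln(2n)\rceil\ln M+\ln\frac{4n(k_*+1)}\delta,\\
N=\Big\lceil\frac{72B^2(k_*+1)^2K^2\iota}{\alpha^2}\Big\rceil,\qquad
R=\Big\lceil\frac{8\ln(4M/\delta)}{\alpha^2}\Big\rceil.
\end{gather*}
The algorithm makes $SAKN+KR$ queries, which is within the stated bound.

Let $\J_K(\pi)=\E_\pi\sum_{t<K}\rho_t(s_t,a_t)$, with the expectation taken in the true model. Since $L(\epsilon)\le M$,
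\begin{equation}\label{eq:trunc}
0\le\J(\pi)-\J_K(\pi)\le e^{-K/H}\le\alpha .
\end{equation}
Moreover, $(t+1)(1-\gamma_i)\gamma_i^t\le(1-\gamma_i)\sum_{u=0}^t\gamma_i^u\le1$. Hence the $n$ vectors $(t+1)\rho_t(s,a)$ lie in $[0,1]^M$.

The set $\hat X$ consists of the vectors $\sum_{t,s,a}d_t(s,a)\rho_t(s,a)$, where the state-action distributions $d_t$ satisfy the flow equations of the kernels $\hat P_t$ and each $d_t(s,\cdot)$ lies in the closed convex cone generated by $\mathcal C_s$. It is therefore a compact convex subset of $[0,1]^M$. The coefficients $d_t(s,a)/(B(t+1))$ sum to one, so $\hat X$ lies in the hull of the $n$ points $B(t+1)\rho_t(s,a)\in[0,B]^M$. Thus Theorem~\ref{thm:geo} applies to $\hat X$. By backward induction, $\hat V_0^\lambda(s_0)=\max_{x\in\hat X}\ip\lambda x$.

\subsection{The Estimation Step}

\begin{lemma}\label{lem:est}
With probability at least $1-\delta/2$, for all $\lambda\in\Delta_M$ and all policies $\pi$,
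\[
\ip\lambda{\J_K(\pi)}\le\hat V^\lambda_0(s_0)+\alpha,\qquad\ip\lambda{\J_K(\hat\pi^\lambda)}\ge\hat V^\lambda_0(s_0)-\alpha .
\]
\end{lemma}
\begin{proof}
We chain over sparse weight vectors, as in \citet{wang2026}. Define the seminorm $\|v\|_*=\max_{t,s,a}(t+1)|\ip v{\rho_t(s,a)}|$. By \eqref{eq:dp}, $0\le\hat V^\lambda_t\le1$ and $\|\hat V_t^\lambda-\hat V_t^{\lambda'}\|_\infty\le B\|\lambda-\lambda'\|_*$.

Let $m_k=4^k\lceil\ln(2n)\rceil$, and let $\Lambda_k$ be the set of averages of $m_k$ basis vectors, so that $|\Lambda_k|\le M^{m_k}$. Sample these basis vectors from $\lambda$, and apply Hoeffding's inequality to the $n$ linear forms in $\|\cdot\|_*$. This shows that some $\lambda^{(k)}\in\Lambda_k$ has $\|\lambda-\lambda^{(k)}\|_*\le2^{-k}$. Write
\[
\hat V^\lambda_{t+1}=\hat V^{\lambda^{(0)}}_{t+1}+\sum_{k=1}^{k_*}\big(\hat V^{\lambda^{(k)}}_{t+1}-\hat V^{\lambda^{(k-1)}}_{t+1}\big)+\big(\hat V^\lambda_{t+1}-\hat V^{\lambda^{(k_*)}}_{t+1}\big).
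\]
As $\lambda$ varies, the term of level $k\in\{0,\dots,k_*\}$ ranges over at most $M^{2m_k}$ functions $f$. Each has $\|f\|_\infty\le3B2^{-k}$ and is independent of $\hat P_t$. By Hoeffding's inequality,
\[
\Pr\Big(|(\hat P_t-P)f(s,a)|>3B\sqrt{2\iota/N}\Big)\le2e^{-4^k\iota}.
\]
The sum of these probabilities over $t,s,a,k$ and $f$ is at most $\delta/2$. Outside the union of these events, for all $\lambda,t,s,a$,
\[
|(\hat P_t-P)\hat V^\lambda_{t+1}(s,a)|\le3B(k_*+1)\sqrt{2\iota/N}+2B2^{-k_*}\le\alpha/K .
\]
By \eqref{eq:dp}, every policy then satisfies, in the true model,
\[
\E\big[\ip\lambda{\rho_t(s_t,a_t)}+\hat V^\lambda_{t+1}(s_{t+1})-\hat V^\lambda_t(s_t)\big]\le\alpha/K .
\]
For $\hat\pi^\lambda$, the same expectation is at least $-\alpha/K$. Summing over $t<K$ proves both claims.
\end{proof}

We condition on this event for the rest of the proof.

\subsection{The Selection Step}

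For any policy $\pi$, the minimax theorem and Lemma~\ref{lem:est} give
\[
\max_{x\in\hat X}\min_{\lambda\in\Delta_M}\ip\lambda{x-\J_K(\pi)}=\min_{\lambda\in\Delta_M}\big[\hat V_0^\lambda(s_0)-\ip\lambda{\J_K(\pi)}\big]\ge-\alpha .
\]
Together with \eqref{eq:trunc}, this shows that
\begin{equation}\label{eq:cover}
\text{for every policy $\pi$, some }x\in\hat X\text{ satisfies }x\ge\J(\pi)-2\alpha .
\end{equation}
In particular, some $x^0\in\hat X$ satisfies $x^0\ge z-2\alpha$. Apply Theorem~\ref{thm:geo}(b) with $\epsilon/2$ and $\zeta/2$. The resulting margin is $\epsilon\zeta/(64L(\epsilon/2))\ge4\alpha$, so the point $p$ required by Algorithm~\ref{alg} exists.

\subsection{The Realization Step}

The vectors $G_k-p$ lie in $[-1,1]^M$. The regret bound for exponential weights \citep[Theorem~2.2]{cbl2006}, rescaled to this range, states that for every $i$,
\[
\frac1R\sum_k(G^i_k-p_i)\ge\frac1R\sum_k\ip{\lambda_k}{G_k-p}-\sqrt{\frac{2\ln M}R}.
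\]
The square root is at most $\alpha/2$. Given the past, $G_k$ has mean $\J_K(\pi_k)$. By the Azuma--Hoeffding inequality, with probability at least $1-(M+1)e^{-R\alpha^2/8}\ge1-\delta/2$,
\[
\frac1R\sum_k\big(G_k-\J_K(\pi_k)\big)\le\frac\alpha4
\qquad\text{and}\qquad
\frac1R\sum_k\ip{\lambda_k}{\J_K(\pi_k)-G_k}\le\frac\alpha4 .
\]
Since $p\in\hat X$, Lemma~\ref{lem:est} gives $\ip{\lambda_k}{\J_K(\pi_k)-p}\ge-\alpha$. Combining these bounds,
\begin{equation}\label{eq:realize}
\J(\bar\pi)\ge\frac1R\sum_k\J_K(\pi_k)\ge p-2\alpha .
\end{equation}

\subsection{Final Result}

By \eqref{eq:realize}, $\J(\bar\pi)\ge z-\zeta/2-4\alpha\ge z-\zeta$. Suppose that $\J(\pi')\ge\J(\bar\pi)$. By \eqref{eq:cover} and \eqref{eq:realize}, some $x\in\hat X$ satisfies $x\ge\J(\pi')-2\alpha\ge p-4\alpha$. Robustness gives $x\le p+\epsilon/2$. Therefore
\[
\J(\pi')\le p+\epsilon/2+2\alpha\le\J(\bar\pi)+\epsilon/2+4\alpha\le\J(\bar\pi)+\epsilon .
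\]
So $\bar\pi$ is an $(\epsilon,\zeta)$-solution with probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We place a hard single-objective problem next to a known MOMDP in which errors can always be pooled.

\subsection{Three Pooling Gadgets}

In each case, we choose an integer $m$ with $2\le m\le M-1$ that is within a constant factor of the value in the theorem, and we put $\eta=28\epsilon/m$. We build a gadget with at most $m+1$ states that rewards only objectives $1,\dots,m$. Its set $Y$ of normalized values has the following property:
\begin{equation}\label{eq:pool}
\text{for every }y\in Y\text{ there are }y'\in Y\text{ and }j\in[m]\text{ with }y'\ge y-\eta\text{ and }y'_j\ge y_j+7\epsilon .
\end{equation}

Any translate of $\kappa Z_m$ with $\kappa\ge14\epsilon$ has this property. Indeed, subtracting a constant from $\sigma$ does not change $\sigma-\bar\sigma\one$, so we may assume that some $\sigma_j=0$. Raising $\sigma_j$ to $14\epsilon/\kappa$ gains $14\epsilon(1-1/m)\ge7\epsilon$ in coordinate $j$ and loses $14\epsilon/m$ in the others.

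\emph{Case (a).} Let $m$ be the largest power of two not exceeding $\min\{M-1,A/2,(28\epsilon)^{-2}\}$, and let $U$ be an $m\times m$ Hadamard matrix. The gadget is one absorbing state with actions $(k,\pm)$, $k\in[m]$, and rewards $r^i(k,\pm)=(1\pm U_{ik})/2$.

For $x\in Z_m$, the vector $g=m^{-3/2}U^\top x$ satisfies $\|g\|_1\le\sqrt m\|g\|_2=\|x\|_2/\sqrt m\le1$. So there is a mixed action in which the probabilities of $(k,+)$ and $(k,-)$ differ by $g_k$ for every $k$. Its expected reward is $\frac12(\one+Ug)=\frac12\one+x/(2\sqrt m)$. We allow exactly those mixtures of the $2m$ actions whose expected reward lies in $\frac12\one+\frac1{2\sqrt m}Z_m$. These form a compact convex set, and $Y=\frac12\one+\frac1{2\sqrt m}Z_m$.

\emph{Case (b).} Let $m=\lfloor\min\{M-1,S/4,1/(14\epsilon)\}\rfloor$. The gadget starts uniformly in one of $m$ absorbing states. In state $k$, the first action pays $e_k$ and all other actions pay $\one/m$. If $\sigma_k$ is the normalized discounted frequency of the first action in state $k$, the value is $(\one+\sigma-\bar\sigma\one)/m$. Thus $Y=(\one+Z_m)/m$.

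\emph{Case (c).} Let $m=\lfloor\min\{M-1,S/4,A\}\rfloor$. From an entry state with zero reward, action $k\in[m]$ leads to an absorbing state with rewards $r^i=28\epsilon\,((i-k)\bmod m)/m$. Further actions copy the first. Here $Y$ is the set of the $m$ values of deterministic policies. Replacing $k$ by its cyclic successor gains $28\gamma\epsilon(1-1/m)\ge7\epsilon$ on objective $k$ and loses at most $\eta$ on the others.

\subsection{The Hard Instances}

Let $T=\lfloor S/2\rfloor$ and $\omega=448\,\zeta\eta$. Since $\epsilon\le10^{-5}$, we have $\omega\le\zeta/4$. The initial state pays nothing and leads, whatever the action, to each of three branches with probability $1/3$.
\begin{itemize}
\item The \emph{gadget} above.
\item A uniformly chosen \emph{test state} $l\in[T]$, with zero reward and a secret $a_l\in[A]\cup\{\bot\}$. Action $a$ leads with probability $\frac12+\omega1\{a=a_l\}$ to an absorbing state that pays $\one$, and otherwise to an absorbing state that pays $0$.
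\item An absorbing \emph{exchange state}. If $\zeta>1/14$, it pays nothing and $z=0$. If $\zeta\le1/14$, its first action pays $(1,\dots,1,0)$, its other actions pay $(0,\dots,0,14\zeta)$, and $z=\frac\gamma3(14\zeta+\frac\gamma2)\,e_M$.
\end{itemize}
This uses at most $S$ states, and we add unreachable states as needed. Only the secrets are unknown, and the target is always attainable. The value of a policy is
\begin{equation}\label{eq:value}
\J(\pi)=\frac\gamma3\Big[y+\gamma\Big(\frac12+\omega u\Big)\one+h(v)\Big].
\end{equation}
Here $y$ is its value in the gadget, padded with zeros, and $u$ is its probability of playing the secret action in the test branch. The number $v\in[0,1]$ is the normalized discounted frequency of the first action in the exchange state. We have $h=0$ if $\zeta>1/14$, and $h(v)=(v,\dots,v,14\zeta(1-v))$ otherwise. A policy controls $y$, $u$ and $v$ independently.

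The largest possible $u$ is $u^*=|\{l:a_l\ne\bot\}|/T$. We claim that every $(\epsilon,\zeta)$-solution, assumed deterministic in case (c), satisfies
\begin{equation}\label{eq:gap}
u^*-u<1/16 .
\end{equation}
Suppose not. Replace $u$ by $u^*$, which adds at least $\omega/32=14\zeta\eta$ to every coordinate of the bracket in \eqref{eq:value}. Also replace $y$ by the point $y'$ from \eqref{eq:pool}.

If $\zeta>1/14$, the first change covers the loss $\eta$ caused by the second. If $\zeta\le1/14$, the condition $J^M(\pi)\ge z_M-\zeta$ gives $14\zeta v\le3\zeta/\gamma+\omega\le7\zeta$, so $v\le1/2$. We may then raise $v$ by $\eta$. This covers the loss on objectives $1,\dots,m$, and its cost $14\zeta\eta$ on objective $M$ is covered by the first change.

In both cases, no objective decreases, and objective $j$ gains at least $7\gamma\epsilon/3>\epsilon$. This contradiction proves \eqref{eq:gap}.

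\subsection{The Information Bound}

We use the averaging argument of \citet{auer2002}. Draw the secrets independently, with $a_l=\bot$ with probability $1/2$ and $a_l$ uniform on $[A]$ otherwise. Write $\E_{l,a}$ for expectation given $a_l=a$. Let $N_{l,a}$ be the number of queries to $(l,a)$, and let $\pi_l(a)$ be the probability that the returned policy plays $a$ on reaching $l$.

The divergence between Bernoulli laws with means $\frac12$ and $\frac12+\omega$ is $-\frac12\ln(1-4\omega^2)\le4\omega^2$. By the chain rule and Pinsker's inequality,
\[
\E_{l,a}\,\pi_l(a)\le\E_{l,\bot}\,\pi_l(a)+\sqrt{2\omega^2\,\E_{l,\bot}N_{l,a}} .
\]
We have $\E_{l,\bot}N_{l,a}\le2\,\E N_{l,a}$ and $\sum_{l,a}N_{l,a}\le Q$. Averaging and applying Jensen's inequality,
\[
\frac1{TA}\sum_{l,a}\E_{l,a}\,\pi_l(a)\le\frac1A+\sqrt{\frac{4\omega^2Q}{TA}} .
\]
Suppose that $Q\le TA/(64\omega^2)$. Then the right side is at most $1/2$, and so $\E[u^*-u]\ge1/4$. Since $u^*-u\le1$, it follows that $\Pr(u^*-u\ge1/16)\ge1/5$. By \eqref{eq:gap}, the learner fails with probability at least $1/5>1/6$ on some instance. Therefore
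\[
Q>\frac{TA}{64\,\omega^2}=\Omega\Big(\frac{SA\,m^2}{\epsilon^2\zeta^2}\Big),
\]
as claimed. \qed

\end{document}
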